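\documentclass[oneside,11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\usepackage[capitalize,noabbrev]{cleveref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\bV}{\boldsymbol{V}}
\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\Jac}{\boldsymbol{J}}
\newcommand{\Act}{\boldsymbol{\Phi}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\cyc}{\mathrm{cyc}}
\newcommand{\afix}{\mathrm{StblFix}}
\newcommand{\relu}{\mathrm{ReLU}}
\newcommand{\mx}[1]{\Vert #1\Vert_\infty}

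\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Infinitely Many Stable Cycles for Open Sets of\\ Iterated PWL Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hyperplane arrangements bound the number of stable fixed points of a piecewise linear (PWL) neural network in terms of its architecture. We show that the number of stable cycles, in contrast, can be infinite on an open set of parameters. This holds for one-hidden-layer networks of a fixed width, in every dimension $d\geq2$ and for every non-affine PWL activation, with all weights and biases free. For every $\alpha>0$, the open set can be chosen so that each of its networks has at least $p^\alpha$ stable cycles of period at most $p$, for all large $p$. The same is true for a fully connected recurrent hard tanh layer. The analogue of Palis' finiteness conjecture is therefore false for PWL networks. The condition $d\geq2$ is optimal.
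\end{abstract}

\section{Introduction}\label{sec:intro}

Motivated by the observation that trained networks store examples as attracting fixed points and sequences as attracting cycles \cite{RBU}, we ask how many attractors an iterated network with piecewise linear \textbf{(PWL)} activation can have. Beise \cite{Beise} bounds the number of stable fixed points by counting regions of hyperplane arrangements. He also shows, with weights that depend on the depth, that this number can grow exponentially with the depth. Applied to the iterates of one network, his argument gives a finite bound for each period. One may expect the total number of stable cycles to be finite for typical weights, as Palis conjectured for smooth maps \cite{Palis}. We show that it is infinite for \emph{every} network in a non-empty open set of parameters, already in the plane (Theorem~\ref{th:main}).

For continuous PWL maps, Simpson \cite{Sim1} and Simpson and Tuffley \cite{ST} found infinitely many stable cycles at points of codimension three. Nearby open sets carry arbitrarily large finite numbers of them \cite{Sim2}. For smooth maps, infinitely many sinks occur on locally residual sets \cite{Newhouse}, and for all or almost all parameters in suitable families \cite{Berger,BB,MT}. Those results use perturbations in an infinite-dimensional function space, which are not available within a given architecture.

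Our proof constructs a piecewise affine map that simulates itself and thereby corrects errors in its own coefficients. We use the encoding of a tape in two real coordinates from \cite{Moore,KCG,SS}, and the idea of self-simulation from \cite{Gacs,DRS}. Cancelling a systematic error by repeating it with opposite signs is familiar from quantum control \cite{KLV,BG}, and our final covering argument is in the spirit of blenders \cite{BD}. Three obstacles have to be overcome here. The pieces that organize the correction have errors of their own. Errors in determinants cannot be cancelled, and can be adjusted only within a possibly discrete group. Finally, an affine simulation never increases the relative gap between two pieces.

\section{Preliminaries}\label{sec:prelim}

We mostly follow the notation of \cite{Beise}. The $i$-th component of a vector $\bx$ is $\bx^{(i)}$, and $\one=(1,\ldots,1)^T$. The spectral norm is $\Vert\cdot\Vert$, and $\mx{\cdot}$ is the largest modulus of an entry. The Jacobian matrix of $f$ is $\Jac_f$, and $f^{\circ p}$ is the $p$-th iterate.

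A fixed point $\bx$ of $f$ is \textbf{stable} if $f$ is differentiable near $\bx$ and $\Vert\Jac_f(\bx)\Vert<1$. These points form the set $\afix(f)$. A \textbf{stable cycle} is the orbit under $f$ of a stable fixed point of some iterate, and its \textbf{period} is the number of its points. Every stable cycle attracts an open neighborhood. We write $\cyc_f(p)$ for the number of stable cycles of period at most $p$.

A \textbf{PWL activation} is a continuous function $\phi:\R\to\R$ that is affine apart from $k$ breakpoints, where $1\leq k<\infty$. Its componentwise application is denoted by $\Act$. Examples are ReLU and the \textbf{hard tanh} $\phi(x)=\max(-1,\min(x,1))$. We consider one-hidden-layer networks on $\R^d$,
\begin{equation}\label{net1}
 f(\bx)=\bW\Act(\bV\bx+\bu)+\bz,\qquad \bV,\bW^T\in\R^{n\times d},\ \bu\in\R^n,\ \bz\in\R^d,
\end{equation}
and recurrent layers on $\R^n$,
\begin{equation}\label{net2}
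 f(\by)=\Act(\bA\by+\bu),\qquad \bA\in\R^{n\times n},\ \bu\in\R^n.
\end{equation}
The \textbf{parameters} are all entries of these matrices and vectors.

\section{Affine Flowcharts and Their Simulations}\label{sec:flow}

We first work with systems of affine maps, which are realized by networks in \cref{sec:cycles}. Fix $d\geq2$ and let $\Gamma:=\{\pm2^a3^b:a,b\in\Z\}$. A \textbf{gate} is a map $g:\R^d\to\R^d$ that acts on the $i$-th coordinate by
\[
 g^{(i)}(x)=\lambda_i(g)\,x+c_i(g),\qquad \lambda_i(g)\in\Gamma,\ c_i(g)\in\Z[1/6].
\]
The gates form a group $G$. Both $\Gamma$ and $\Z[1/6]$ are dense in $\R$.

\begin{definition}
A \textbf{flowchart} of radius $R\geq3$ is a finite directed graph in which every edge $e$ carries a gate $g_e$ and a domain $D_e$. Every vertex with outgoing edges is of one of two kinds.
\begin{enumerate}
 \item A \textbf{gate vertex} has one outgoing edge $e$, and $D_e=[-R,R]^d$.
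 \item A \textbf{test vertex} for the coordinate $i$ has one or two outgoing edges, with distinct signs $\sigma=\pm1$. They have $g_e=\id$ and $D_e=\{\bx\in[-R,R]^d:1\leq\sigma\bx^{(i)}\leq3\}$.
\end{enumerate}
We speak of gate edges and test edges accordingly. For an edge $e:q\to q'$, a point $\bx\in D_e$ at the vertex $q$ moves to the point $g_e(\bx)$ at $q'$.
\end{definition}

\begin{definition}\label{def:sim}
Let $\cM,\cN$ be flowcharts, the latter of radius $R'$. A \textbf{simulation} of $\cM$ by $\cN$ assigns to each vertex $q$ of $\cM$ a vertex $\hat q$ of $\cN$ and a gate $S_q$. To each edge $e:q\to q'$ it assigns a non-empty path $w_e=(e_1,\ldots,e_\nu)$ from $\hat q$ to $\hat q'$. The \textbf{frames} $h_1:=S_q$, $h_{t+1}:=g_{e_t}\circ h_t$ have to satisfy the following.
\begin{enumerate}
 \item[(S1)] $h_{\nu+1}=S_{q'}\circ g_e$.
 \item[(S2)] $h_t(D_e)\subset[-R'/2,R'/2]^d$ for $t\leq\nu$.
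 \item[(S3)] If $e_t$ is a test edge with coordinate $i$ and sign $\sigma$, then step $t$ is loose or tight. It is \textbf{loose} if $\sigma h_t(\bx)^{(i)}\in[3/2,5/2]$ for all $\bx\in D_e$. It is \textbf{tight} if $h_t^{(i)}=\id$ and $e$ is a test edge with coordinate $i$ and sign $\sigma$.
 \item[(S4)] The path of a test edge has exactly one tight step. The paths of two edges leaving the same vertex agree before their tight steps.
\end{enumerate}
The \textbf{count matrix} $N$ has as entry $N_{e,e'}$ the number of occurrences of $e'$ in $w_e$. The simulation is \textbf{primitive} if $N$ has an integer right inverse.
\end{definition}

These conditions imply $h_t(D_e)\subset D_{e_t}$. Simulations can therefore be composed by substituting paths for edges. A test step of the composition is tight if it is tight in both simulations, and loose otherwise. Count matrices multiply, so primitivity is preserved.

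We next describe how errors pass through a simulation. An \textbf{error type} is a pair $(i,j)$ with $1\leq i\leq d$, $0\leq j\leq d$ and $j\neq i$. It stands for the addition of a small multiple of $\bx^{(j)}$ to $\bx^{(i)}$, where $\bx^{(0)}:=1$. For a given type and $g\in G$, put $\lambda_0(g):=1$ and
\[
 \kappa(g):=\frac{\lambda_j(g)}{\lambda_i(g)},\qquad
 \beta(g):=\begin{cases}c_i(g)/\lambda_i(g)&\text{if }j=0,\\ 0&\text{if }j\neq0.\end{cases}
\]
An \textbf{error} on a flowchart is a real function $\varepsilon$ on its edges. A simulation maps errors on $\cN$ to errors on $\cM$ by
\begin{equation}\label{eq:L}
 (L\varepsilon)(e):=\sum_{t=1}^{\nu}\kappa(h_t)\,\varepsilon(e_t).
\end{equation}
An error is \textbf{trivial} if there are real numbers $\xi_q$ and $\zeta$ with
\begin{equation}\label{eq:trivial}
 \varepsilon(e)=\xi_q-\kappa(g_e)\,\xi_{q'}+\zeta\,\beta(g_e)\qquad\text{for all }e:q\to q'.
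\end{equation}
To first order, such an error can be removed by a change of coordinates, cf.\ Lemma~\ref{lem:renorm}. We call a simulation \textbf{correcting} if $L\varepsilon$ is trivial for every error type and every $\varepsilon$.

\begin{proposition}\label{prop:correct}
Every flowchart admits a primitive correcting simulation by some flowchart.
\end{proposition}
\begin{proof}
A first simulation makes the errors depend only on the operation that is performed. A second one cancels errors of this form. See \cref{sec:proofs} for the details.
\end{proof}

The correcting flowchart is much larger than the given one. To close the loop we need a universal flowchart $\cU$. It has distinguished test vertices $v_1,\ldots,v_d$, where $v_i$ tests the coordinate $i$. For $a\in G$, an \textbf{$a$-simulation} by $\cU$ is defined as in Definition~\ref{def:sim}, with two changes. At steps leaving some $v_i$, the frame $h_t$ is replaced by $a^{-1}\circ h_t$ in (S3). Moreover, only these steps may be tight. The gate $a$ will compensate for displaced test domains. If $\cU$ $a$-simulates $\cV$ and $\cV$ simulates $\cM$, the composition is again an $a$-simulation.

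\begin{proposition}\label{prop:universal}
There is a number $r=r(d)$ such that for every $m\geq2$ there exist
\begin{itemize}
 \item a flowchart $\cU$ of radius $16$ without parallel edges, with edge set $E$,
 \item a subspace $\cR\subset\R^E$ of dimension at most $r$,
 \item a matrix $\Delta\in\Z^{m\times E}$ with an integer right inverse,
\end{itemize}
with the following property. Let $\cV$ be a flowchart of radius $R$ with edge set $E'$, and let $a\in G$ map $[-3,3]^d$ into $[-4,4]^d$. Then there are $A,B\in\Z^{E'\times E}$ with rows in $\cR$ such that, for all $K\in\N$ and $\Theta\in\Z^{E'\times m}$ with $\mx{\Theta}\leq K$, there are $2^K$ $a$-simulations of $\cV$ by $\cU$ with count matrix
\begin{equation}\label{eq:count}
 A+KB+\Theta\Delta.
\end{equation}
They send all vertices of $\cV$ to one and the same vertex of $\cU$, and their $2^K$ compact sets $\bigcup_qS_q([-R,R]^d)$ are pairwise disjoint.
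\end{proposition}
\begin{proof}
The flowchart $\cU$ interprets a program stored in the leading digits of two coordinates. The construction is carried out in \cref{sec:proofs}.
\end{proof}

\section{Stable Cycles of Iterated Neural Networks}\label{sec:cycles}

We now replace the gates of a flowchart by arbitrary affine maps $\tilde g_e$. A \textbf{sink} of length $p$ at a vertex $q$ is a point that returns to itself along a closed path of length $p$ from $q$, such that the linear part of the composed map has spectral radius less than $1$.

\begin{theorem}\label{th:flow}
For every $d\geq2$ there is a flowchart $\cU$ of radius $16$, without parallel edges, with the following property. For every $\alpha>0$ there are an integer $P\geq2$ and a non-empty open set $\mathcal O_\alpha$ of tuples $(\tilde g_e)_{e\in E}$ of affine maps of $\R^d$. For every tuple in $\mathcal O_\alpha$ and every $l\in\N$, some vertex carries at least $P^{(\alpha+2)l}$ sinks of length at most $P^l$.
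\end{theorem}
\begin{proof}
By Propositions~\ref{prop:correct} and~\ref{prop:universal}, the flowchart $\cU$ has many correcting simulations by itself. In \cref{sec:proofs} we exhibit a set of perturbations of $\cU$, each of which contains $2^K$ disjoint rescaled copies of perturbations from the same set.
\end{proof}

The maps $\tilde g_e$ in Theorem~\ref{th:flow} vary independently. Hence it does not matter how a change of weights affects the individual linear regions of a network, and we obtain our main result.

\begin{theorem}\label{th:main}
For every $d\geq2$ there is an $n_0$ such that the following holds for all $n\geq n_0$, all PWL activations $\phi$ and all $\alpha>0$. There is a non-empty open set of parameters on which every network \eqref{net1} satisfies
\[
 \cyc_f(p)\geq p^{\alpha}\qquad\text{for all sufficiently large }p.
\]
The cycles counted here can be taken in a fixed bounded set. In particular, each of these networks has infinitely many stable cycles. The same holds for the recurrent layers \eqref{net2} with $\phi=$ hard tanh, for all $n$ above an absolute constant.
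\end{theorem}
\begin{proof}
The networks are constructed in \cref{sec:proofs}.
\end{proof}

Thus the parameters with finitely many attractors are neither dense nor of full measure. Under any parameter distribution with a positive density, such as a Gaussian, infinitely many stable cycles occur with positive probability.

For exact weights the construction gives more. The exponential order of the bound in \cite{Beise} is attained by the iterates of a single network.

\begin{proposition}\label{prop:exp}
For $d,n,\phi$ as in Theorem~\ref{th:main}, some network \eqref{net1} satisfies $\cyc_f(p)\geq2^{cp}$ for a constant $c>0$ and all large $p$.
\end{proposition}
The proof can be found at the end of \cref{sec:proofs}.

\section{Settings with Few Stable Orbits}\label{sec:few}

Two elementary bounds delimit Theorem~\ref{th:main}. The first shows that $d\geq2$ is necessary. It adapts the classical argument that each stable cycle attracts a critical point \cite{Singer}.

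\begin{proposition}
For $d=1$, a network \eqref{net1} whose activation has $k$ breakpoints has at most $kn$ stable cycles.
\end{proposition}
\begin{proof}
An affine map has at most one stable cycle, so assume that $f$ is not affine. It has at most $kn$ breakpoints, and it suffices to show that every stable cycle attracts one of them. This is clear if the cycle contains a breakpoint.

Otherwise let $x$ be a point of the cycle and $p$ twice the period, so that $(f^{\circ p})'(x)\in[0,1)$. Let $I$ be the maximal open interval around $x$ on which $\id,f,\ldots,f^{\circ(p-1)}$ avoid all breakpoints. Then $f^{\circ p}$ is affine on $\overline I$, maps $\overline I$ into itself and attracts it to $x$. Since $I\neq\R$, it has a finite endpoint, and the orbit of this endpoint contains a breakpoint.
\end{proof}

The second bound shows that it is essential to reuse the same weights in each iteration.

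\begin{proposition}
Let $f:\R^d\to\R^d$ be a PWL network of any width and depth, and let $Q\subset\R^d$ be a box. Then
\[
 \int_{\R^d}\vert\afix(f+\bz)\cap Q\vert\,d\bz\leq2^d\,\mathrm{vol}(Q).
\]
\end{proposition}
\begin{proof}
Up to finitely many hyperplanes, $\R^d$ is a finite disjoint union of open polyhedra $C$ on which $f$ is affine. A point $\bx$ is fixed by $f+\bz$ if and only if $\bz=(\id-f)(\bx)$, so the hyperplanes matter only for a null set of $\bz$. A polyhedron $C$ contributes only if $\Vert\Jac_f\Vert<1$ there. In that case $\id-f$ is injective on $C$, and the contribution is $\vert\det(I-\Jac_f)\vert\,\mathrm{vol}(C\cap Q)\leq2^d\,\mathrm{vol}(C\cap Q)$.
\end{proof}

Hence, if the last bias of a deep network ranges freely over a cube of side $\rho$, some choice leaves at most $(2/\rho)^d\,\mathrm{vol}(Q)$ stable fixed points in $Q$, whatever the depth. In contrast, for a suitable box $Q$, the number $\vert\afix(f^{\circ p})\cap Q\vert$ is unbounded in $p$ for every network in the open set of Theorem~\ref{th:main}.

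\section{Conclusion}

From dimension two on, iterated PWL networks can have infinitely many stable cycles in a way that survives all small changes of the parameters. The width $n_0$ in our construction is very large and the open sets are very small, so we make no claim about networks obtained by training. It remains open whether exponential growth of $\cyc_f$ can occur on a set of parameters of positive measure.

\section{Auxiliary Results and Proofs}\label{sec:proofs}

We first store finite information in the leading digits of a coordinate.

\begin{lemma}\label{lem:label}
Let $\nu\in\N$, $R\geq1$ and $\eta\in\Gamma$ with $0<\eta R\leq16^{-\nu-1}$. The maps $P_c(x):=16^{-c}+\eta x$, $c=1,\ldots,\nu$, send $[-R,R]$ to disjoint subintervals of $[0,1]$. There is a part of a flowchart, with one entry and $\nu$ exits, that changes and tests only one coordinate and has the following property. For $\vert x\vert\leq R$, the input $P_c(x)$ follows a path that depends only on $c$, passes all tests loosely, stays in $[-3,3]$ until the last gate, and leaves by exit $c$ as $x$.
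\end{lemma}
\begin{proof}
The first statement is immediate. In stage $t=1,\ldots,\nu$, apply $y\mapsto4\cdot16^ty-2$ and test. The tested value lies in $[7/4,9/4]$ if $c=t$, and in $[-9/4,-3/2]$ if $c>t$. After the outcome $+$, apply the gate that restores $x$ and leave by exit $t$. After the outcome $-$, undo the gate and go to the next stage.
\end{proof}

We say that $P_c$ \textbf{attaches} the label $c$, and that the above part \textbf{reads} it. Reading removes the label.

For the next three lemmas we fix an error type $(i,j)$ and write $y:=\bx^{(i)}$. Since $\kappa$ is a homomorphism, the maps \eqref{eq:L} compose when simulations are composed.

\begin{lemma}\label{lem:trivial}
Every simulation maps trivial errors to trivial errors.
\end{lemma}
\begin{proof}
We have $\beta(g\circ h)=\beta(h)+\kappa(h)\beta(g)$. For $\varepsilon$ as in \eqref{eq:trivial}, the sum \eqref{eq:L} therefore telescopes. By (S1) it equals $\xi'_q-\kappa(g_e)\xi'_{q'}+\zeta\beta(g_e)$, where $\xi'_q:=\kappa(S_q)\xi_{\hat q}-\zeta\beta(S_q)$.
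\end{proof}

A \textbf{coloring} of a flowchart assigns colors to its edges, subject to two rules. Edges of equal color are gate edges with the same gate, or test edges with the same coordinate and sign. Distinct edges that enter the same vertex have different colors.

\begin{lemma}\label{lem:share}
Every colored flowchart $\cM$ has a primitive simulation such that, for every $\varepsilon$, the value $(L\varepsilon)(e)$ depends only on the color of $e$.
\end{lemma}
\begin{proof}
Fix a coordinate $x$ other than $y$. We use Lemma~\ref{lem:label} with enough labels, and with $R$ so large that all $D_e$ and $g_e(D_e)$ lie in $[-R,R]^d$. The gate $S_q$ attaches the label $q$ to $x$. The simulating flowchart consists of a main program and the following subroutines. They change and test only $x$, and they return a message through the choice of an exit.
\begin{itemize}
 \item \textsc{Look} reads $q$. If $q$ tests $x$, it performs this test and, on the outcome $\sigma$, applies the contraction $x\mapsto x/2+\sigma$. In all cases it attaches $q$ again. Its message says whether $q$ is a gate vertex or which coordinate it tests, and includes $\sigma$ if this coordinate is $x$.
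 \item \textsc{Forward}$_o$, where $o\in\{\text{gate},+,-\}$, reads $q$. The pair $(q,o)$ determines an edge $e:q\to q'$. A gate edge reserved for $e$ now applies the $x$-component of $g_e$ or, if $e$ tests $x$, undoes two of the above contractions. Then $q'$ is attached. The message is the color of $e$.
 \item \textsc{Back}$_c$, where $c$ is a color, reads $q'$. The pair $(q',c)$ determines $e:q\to q'$. A gate edge reserved for $e$ inverts the reserved gate of \textsc{Forward}. Then $q$ is attached.
\end{itemize}
The main program calls a subroutine with \textbf{weight} $\omega\in\{1,-1,-2\}$ as follows. It divides $y$ by $\omega$, attaches to $y$ a label that names the place of the call, and enters the subroutine. Behind each exit, it reads this label, multiplies $y$ by $\omega$, and continues at a vertex determined by the label and the message. All these edges count as part of the main program. During the call, the value of $\kappa$ on the frames carries the extra factor $\omega/\eta$.

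The main program starts at a vertex that serves as $\hat q$ for all $q$. It remembers all messages and outcomes in its current vertex, and proceeds as follows.
\begin{enumerate}
 \item It calls \textsc{Look} with weight $1$. It calls \textsc{Look} again, with the weight for which $\kappa$ at the entry is the negative of its value in the first call. This weight is $-2$ if the first call has halved $\kappa$, and $-1$ otherwise.
 \item If $q$ tests a coordinate other than $x$, it performs this test. Now $o$ is known.
 \item It calls \textsc{Forward}$_o$, \textsc{Back}$_c$, \textsc{Forward}$_o$, \textsc{Back}$_c$, \textsc{Forward}$_o$ with weights $1,1,1,-1,-2$, where $c$ is the message of the first of these calls.
 \item It applies the remaining components of $g_e$, which $c$ determines, and returns to the start.
\end{enumerate}
This gives (S1), and (S2) holds for a large radius. For a test edge $e$, the tight step is the test in the first call of \textsc{Look} or the test in item 2. The test in the second call is loose, since the contraction maps $\sigma[1,3]$ onto $\sigma[3/2,5/2]$. All tests that read labels are loose. Hence (S3) and (S4) hold. The two edges reserved for $e$ occur three times and twice in $w_e$, and in no other path. So the simulation is primitive.

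Within $w_e$, all calls of one subroutine follow the same path. The contribution of a call to \eqref{eq:L} is thus a fixed multiple of the value of $\kappa$ at its entry. These values sum to zero for each subroutine, because $1-1=0$ and $1+1-2=0$. Only edges of the main program remain. Their sequence depends only on the color of $e$. So do the linear parts of their frames, since all maps $P_c$ have the same slope.
\end{proof}

\begin{lemma}\label{lem:echo}
Every flowchart $\cM$ has a primitive simulation by a colored flowchart such that $L\varepsilon$ is trivial whenever $\varepsilon$ depends only on the color.
\end{lemma}
\begin{proof}
We replace each edge by a path with new interior vertices and take $S_q=\id$. Such a simulation is primitive. We use one color $[g]$ for each gate $g$, one color for each coordinate and sign of a test, and an extra color $\langle e\rangle$ with identity gate for each edge $e$ of $\cM$. We regard $\varepsilon$ as a function on all these colors.

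Let $F$ and $\tau$ be the gates $y\mapsto-y$ and $y\mapsto y+1$. The errors $\xi(1-\kappa(g))+\zeta\beta(g)$ are trivial and depend only on the gate. By Lemma~\ref{lem:trivial}, we may subtract one of them and assume that
\begin{equation}\label{eq:normal}
 \varepsilon([F])=0,\qquad\text{and also }\varepsilon([\tau])=0\text{ if }j=0.
\end{equation}
We will choose the paths so that $L\varepsilon=0$ for all such $\varepsilon$.

For a word $u$ in the colors $[g]$, read from left to right, let $g_u$ be the composed gate. Define $\varepsilon(u)$ by the rule $\varepsilon(uv)=\varepsilon(u)+\kappa(g_u)\varepsilon(v)$, and view it as a linear functional on the space \eqref{eq:normal}. Call $u$ \textbf{exact} if this functional vanishes. We claim that every gate is given by an exact word.

Let $\mathcal I$ be the set of functionals $\varepsilon(u)$ with $g_u=\id$. It is closed under addition, and under negation since $\varepsilon([F]u[F])=-\varepsilon(u)$. For any word $w$ we can therefore find $\bar w=[g_w^{-1}]u$, with $g_u=\id$, such that $w\bar w$ is exact. This means
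\[
 \kappa(g_w)\,\varepsilon(\bar w)=-\varepsilon(w).
\]
Consequently the gates of exact words form a group $G_0$. Moreover, $\varepsilon(wu\bar w)=\kappa(g_w)\varepsilon(u)$ whenever $g_u=\id$, so $\mathcal I$ is closed under division by $2$.

Suppose that $g$ commutes with an involution $F'\in G_0$ with $\kappa(F')=-1$, and let $v$ be an exact word for $F'$. The word $[g]\,v\,\overline{[g]}\,v$ has gate $\id$ and functional $2\varepsilon([g])$. Hence there is $u$ with $g_u=\id$ and $\varepsilon(u)=-\varepsilon([g])$, and $u[g]$ is exact. Taking $F'=F$ shows that $G_0$ contains all gates with $c_i(g)=0$. It also contains $\tau$: for $j=0$ by \eqref{eq:normal}, and for $j\neq0$ by taking for $F'$ the reflection of $\bx^{(j)}$. These gates generate $G$, which proves the claim.

For a gate edge $e$, the path $w_e$ starts with an exact word for $g_e$. Now let $e$ be a test edge with coordinate $l$ and sign $\sigma$, and let $t$ be the color of this test. Choose gates $C_1,C_2$ with $\kappa(C_1)=2$ and $\kappa(C_2)=-3$ whose $l$-th components fix $2\sigma$ and have slopes of modulus at most $1/2$. If $l=i$, take the slopes $1/2$ and $-1/3$. If $l\neq i$, take the slope $1/2$ and adjust $\kappa$ by scaling $y$. The path $w_e$ starts with
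\[
 t\ \ C_1\,t\,C_1^{-1}\ \ C_2\,t\,C_2^{-1},
\]
where each gate stands for an exact word. Its contribution is $(1+2-3)\varepsilon(t)=0$. The first test is tight and the other two are loose.

In both cases, $w_e$ ends with $[F]\langle e\rangle[F]\langle e\rangle$. This word has gate $\id$ and contributes zero. It ensures that edges entering the same vertex have different colors. Finally, choose the radius so large that (S2) holds.
\end{proof}

\begin{proof}(Proposition~\ref{prop:correct})
For a given error type, apply Lemma~\ref{lem:echo}, and then apply Lemma~\ref{lem:share} to the resulting colored flowchart. The composition is primitive, and all values of its map $L$ are trivial. Do this successively for all $d^2$ error types and compose. By Lemma~\ref{lem:trivial}, the result is correcting.
\end{proof}

The universal flowchart has to produce all gates from finitely many, within a bounded range. We call the maps $x\mapsto x\pm1$ and $x\mapsto\lambda x$, $\lambda\in\{-1,2,3,1/2,1/3\}$, \textbf{elementary}.

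\begin{lemma}\label{lem:route}
Let $h,h'$ be components of gates that map an interval $I=[-R,R]$ into $[-4,4]$. Then $h'$ is obtained from $h$ by applying a sequence of elementary maps, such that all intermediate images of $I$ lie in $[-7,7]$.
\end{lemma}
\begin{proof}
To multiply by an element of $\Gamma$, perform all divisions first. To translate by $\pm u$ with $u\in\Gamma\cap[1,3]$, divide by $u$, add $\pm1$ and multiply by $u$. In both cases, no intermediate modulus exceeds the larger of the initial and the final one.

The set $\Gamma\cap[1,3]$ contains $1$, as well as reduced fractions with denominator any given power of $2$ or of $3$. So every $c\in\Z[1/6]$ is a sum of such terms $\pm u$. While terms of both signs remain, take a positive one if the partial sum is at most $0$, and a negative one otherwise. All partial sums then lie within distance $3$ of the segment from $0$ to $c$.

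For $h(x)=\lambda x+c$ and $h'(x)=\lambda'x+c'$, now translate by $-c$, multiply by $\lambda'/\lambda$, and translate by $c'$.
\end{proof}

\begin{proof}(Proposition~\ref{prop:universal})
\emph{The tape.} We represent a finite tape with a head by two stacks, using Lemma~\ref{lem:label} with $R=8$. The part left of the head is stored in $\bx^{(1)}$ and the part right of it in $\bx^{(2)}$. Each has the form $P_{c_1}\circ\cdots\circ P_{c_l}(x)$, where $c_l$ is an end marker and $x\in[-7,7]$ is called the \textbf{tail}. The other coordinates consist of a tail only.

In one \textbf{move}, a finite automaton reads the top symbol of the stack prescribed by its state, attaches a symbol to one of the stacks, and changes its state. Before putting back an end marker, it may apply an elementary map or a test to the exposed tail. The other tails are always exposed. Such an automaton is a flowchart of radius $16$, with a separate reading part for each state. Every move is a path, all tests used for reading are loose, and all values stay in $[-8,8]^d$. Parallel edges are avoided by inserting identity gates.

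\emph{The interpreter.} A program is a numbered list of instructions. Each is an elementary map or a test on one tail, together with the number of the next instruction for each outcome. We take for the automaton a standard interpreter of such lists, which are written on the tape with enough scratch cells. It fetches the marked instruction, walks to the relevant tail and executes it. Then it moves the mark, clears the scratch cells and returns to a home state at the left end. Its states and its alphabet depend only on $d$. All tests of the $i$-th tail are made at a single vertex $v_i$.

Given $\cV$, choose $\rho\in\Gamma$, $\rho>0$, so small that $\rho[-R,R]^d$ and all $\rho g_e(D_e)$ lie in $[-1,1]^d$. We translate $\cV$ into a program by Lemma~\ref{lem:route}. For a gate edge $e$, the tails are taken from $\rho\bx$ to $\rho g_e(\bx)$. At a test vertex for the coordinate $i$, the $i$-th tail is taken from $\rho x$ to $a^{(i)}(x)$, where $x\in[-3,3]$. It is then tested and taken back. The gate $S_q$ multiplies by $\rho$ and attaches the tape, with the first instruction for $q$ marked. With the home state as $\hat q$, this is an $a$-simulation.

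\emph{The count matrix.} We add a separator $\#$ and $m$ \textbf{ballast symbols} $1,\ldots,m$ to the alphabet. A \textbf{field} is a word $u\#u'$, where $uu'$ consists of $2K$ copies of each ballast symbol. The automaton transfers these symbols to the opposite stack without changing its state. Thus fields do not affect its work, and they are always crossed as a whole. There is one exception: we add two states $\mathsf s_1,\mathsf s_2$ that move to the right, and $\mathsf s_1$ changes to $\mathsf s_2$ at $\#$.

The instructions for each edge $e$ end with a special instruction, followed by a field. This instruction makes the automaton cross that field once, starting in state $\mathsf s_1$. The state $\mathsf s_1$ is not used otherwise. The field of $e$ has $K+\Theta_{e,j}$ copies of the symbol $j$ before $\#$, and $K-\Theta_{e,j}$ copies after it.

Let $\gamma_{\mathsf s,j}\in\Z^E$ count the edges of the move that transfers $j$ in state $\mathsf s$, and put $\gamma_{\mathsf s}:=\sum_j\gamma_{\mathsf s,j}$. An ordinary crossing in state $\mathsf s$ contributes $2K\gamma_{\mathsf s}$ through its ballast symbols. The special crossing for $e$ contributes
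\[
 K(\gamma_{\mathsf s_1}+\gamma_{\mathsf s_2})+\sum_j\Theta_{e,j}\Delta_j,\qquad\Delta_j:=\gamma_{\mathsf s_1,j}-\gamma_{\mathsf s_2,j}.
\]
The sequence of all other moves, and the number of crossings in each state, do not depend on $K$ or on the contents of the fields. This gives \eqref{eq:count}, with the $\Delta_j$ as rows of $\Delta$. Let $\cR$ be spanned by the $\gamma_{\mathsf s}$ and by the count vectors of the moves without ballast symbols. The number of these vectors does not depend on $m$. On the edge that attaches $j$ in state $\mathsf s_1$, the row $\Delta_j$ equals $1$ and all other rows vanish. So $\Delta$ has an integer right inverse.

Finally, the tape contains one more field, which belongs to no edge. Its symbols can be arranged in at least $2^K$ ways without changing the count matrix. Different arrangements give different tapes of equal length, so the images of the maps $S_q$ are disjoint by Lemma~\ref{lem:label}.
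\end{proof}

We now fix the objects for Theorem~\ref{th:flow}. By density and compactness, there is a finite set $\cA\subset G$ with the following property. Whenever $\vert\chi_i-1\vert\leq1/100$ and $\vert\chi_i'\vert\leq1/100$ for $i=1,\ldots,d$, there is an $a\in\cA$ such that, for all $i$,
\begin{equation}\label{eq:center}
 \text{both coefficients of }\ x\mapsto\chi_i\,a^{(i)}(x)+\chi'_i-x\ \text{ have modulus less than }1/200.
\end{equation}
We keep only those $a$ that occur in this way. They map $[-3,3]^d$ into $[-4,4]^d$.

Let $\cU$ be given by Proposition~\ref{prop:universal} with $m:=2d+r+2r\vert\cA\vert$. We add to it a separate gate vertex with a loop whose gate is $\bx\mapsto\bx/2$. This does not affect that proposition. Next we fix a primitive correcting simulation of $\cU$ by a flowchart $\cV$, with count matrix $N$. Its composition with any $a$-simulation of $\cV$ from Proposition~\ref{prop:universal} is a correcting $a$-simulation of $\cU$ by $\cU$. We call it a \textbf{self-simulation}.

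Every tuple of affine maps near the gates of $\cU$ can be written uniquely as
\[
 \tilde g_e(\bx)=g_e\big((\mathrm{diag}(\exp\ell_e)+s_e)\,\bx+b_e\big),
\]
where $\ell_e,b_e\in\R^d$ and the matrix $s_e$ has zero diagonal. We regard $\ell$ as a matrix in $\R^{E\times d}$ and put $\mu:=\mx{(\ell,s,b)}$.

\begin{lemma}\label{lem:renorm}
For each self-simulation, with count matrix $M$, there is a constant $C$ such that the following holds for small $\mu$. There are affine maps $\tilde S_q=S_q+O(\mu)$ for which the maps
\begin{equation}\label{eq:renorm}
 \tilde g'_e:=\tilde S_{q'}^{-1}\circ\tilde g_{e_\nu}\circ\cdots\circ\tilde g_{e_1}\circ\tilde S_q,\qquad e:q\to q',\quad w_e=(e_1,\ldots,e_\nu),
\end{equation}
have coordinates $(\ell',s',b')$ with
\[
 \mx{\ell'-M\ell}\leq C\mx{s},\qquad\mx{s'}\leq C\mu\mx{s},\qquad\mx{b'}\leq C(\mx{\ell}+\mx{s}+\mu^2).
\]
\end{lemma}
\begin{proof}
We take $\tilde S_q=S_q\circ(\id+\Xi_q)$ with affine maps $\Xi_q$, whose linear parts have a diagonal $(\zeta_1,\ldots,\zeta_d)$ that does not depend on $q$. For a gate $h$ and an affine map $\vartheta$, we have $h^{-1}\circ(\id+\vartheta)\circ h=\id+h^*\vartheta$, where $h^*\vartheta:=\Jac_h^{-1}\,\vartheta\circ h$. Put $\vartheta_e(\bx):=(\mathrm{diag}(\ell_e)+s_e)\bx+b_e$. By (S1), to first order,
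\begin{equation}\label{eq:first}
 g_e^{-1}\circ\tilde g'_e-\id=\sum_{t=1}^\nu h_t^*\vartheta_{e_t}+\Xi_q-g_e^*\Xi_{q'}.
\end{equation}

The operator $h^*$ multiplies the off-diagonal entry $(i,j)$ by the factor $\kappa(h)$ of type $(i,j)$. So this entry of the sum over $t$ is $L$ applied to the entries $(i,j)$ of $s$, which is a trivial error. We can therefore choose the off-diagonal entries of the $\Xi_q$, as linear functions of $s$, so that all off-diagonal entries in \eqref{eq:first} vanish.

Now let $\ell=0$ and $s=0$. The $i$-th constant term of the sum over $t$ is $L$ applied to the $i$-th entries of $b$, for the type $(i,0)$. If $\xi_q$ is the $i$-th constant term of $\Xi_q$, then that of $\Xi_q-g_e^*\Xi_{q'}$ is $\xi_q-\kappa(g_e)\xi_{q'}-\zeta_i\beta(g_e)$. By \eqref{eq:trivial}, we can choose these terms and the $\zeta_i$, as linear functions of $b$, so that \eqref{eq:first} has no constant term.

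With these choices, $(\ell',s',b')$ is a smooth function of $(\ell,s,b)$. It vanishes at the origin, and so do the derivatives $\partial s'/\partial s$ and $\partial b'/\partial b$. If $s=0$, all linear parts in \eqref{eq:renorm} are diagonal and the factors $1+\zeta_i$ cancel. In that case $s'=0$ and $\ell'=M\ell$ hold exactly. The three estimates follow from Taylor's formula.
\end{proof}

It remains to control $\ell$, which is multiplied by a non-negative integer matrix. We choose this matrix depending on $\ell$. Certain combinations $Z\ell$ serve as units of correction, and they are reproduced exactly.

\begin{lemma}\label{lem:tune}
There are $Z\in\Z^{2d\times E}$ and $C_0,C_1\in\N$ such that for every large $K$ there is an $\ell^*\in\R^{E\times d}$ with the following property. Let $a\in\cA$ and $\mx{\ell-\ell^*}\leq C_0+1$. Then for some $\Theta$ with $\mx{\Theta}\leq K$, the $2^K$ self-simulations given by $(a,K,\Theta)$ have paths of length at most $C_1K$, and their count matrix $M$ satisfies
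\[
 ZM=Z,\qquad\mx{M\ell-\ell^*}\leq C_0+K\mx{Z(\ell-\ell^*)}.
\]
\end{lemma}
\begin{proof}
Let $A_a,B_a$ be the matrices of Proposition~\ref{prop:universal} for $\cV$ and $a$. They have rank at most $r$. The row vectors $v\in\Z^m$ with $v\Delta NA_a=v\Delta NB_a=0$ for all $a\in\cA$ thus form a direct summand of $\Z^m$ of rank at least $2d+r$. Since $\Delta$ has independent rows, a basis of this summand contains $2d$ vectors $v$ whose images $v\Delta$ are independent modulo $\cR$. Let $Y$ have these vectors as rows, and put $Z:=Y\Delta$. Then $Z$ has an integer right inverse $Z^+$. It also has a real right inverse $X=(X_1\ X_2)$, with $X_1,X_2\in\R^{E\times d}$, whose columns are orthogonal to $\cR$. The matrices $M_a:=N(A_a+KB_a)$ satisfy
\[
 ZM_a=0,\qquad M_aX=0.
\]
Let $N^+$ be an integer right inverse of $N$. For $T\in\Z^{E\times2d}$, the choice $\Theta=N^+TY$ gives $M=M_a+TZ$.

For $\Omega\in\R^{E\times d}$ with $Z\Omega$ integral, let $\Omega_0$ be its entrywise rounding and put $[\Omega]:=\Omega_0+Z^+Z(\Omega-\Omega_0)$. This is an integer matrix with $Z[\Omega]=Z\Omega$ and $\mx{[\Omega]-\Omega}\leq C_0$, where $C_0$ depends only on $Z$ and $Z^+$.

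Set $\ell^*:=X_1+\sqrt K X_2$. Then $\Omega:=M_a\ell=M_a(\ell-\ell^*)$ satisfies $Z\Omega=0$ and $\mx{\Omega}=O(K)$. Define $T=(T_1\ T_2)$ by
\[
 T_2:=\big[X_2-\Omega/\sqrt K\big],\qquad T_1:=\big[X_1+\sqrt K\,(X_2-\Omega/\sqrt K-T_2)\big].
\]
Both roundings are defined, $ZT=ZX=I$, and $\mx{T}=O(\sqrt K)$ uniformly in $a$ and $\ell$. Hence $ZM=Z$, and for large $K$ we have $\mx{\Theta}\leq K$ and $2d\mx{T}\leq K$. Moreover,
\[
 M\ell=(\Omega+T_1+\sqrt K\,T_2)+TZ(\ell-\ell^*),
\]
and the bracket is within $C_0$ of $\ell^*$ by the choice of $T_1$. The path lengths are the row sums of $M$, which are $O(K)$.
\end{proof}

\begin{proof}(Theorem~\ref{th:flow})
Fix $K$ so large that Lemma~\ref{lem:tune} applies and $P:=C_1K$ satisfies $2^K\geq P^{\alpha+2}$. Only finitely many self-simulations are now involved, so the constants of Lemma~\ref{lem:renorm} are uniform. In particular, $\mx{Z(\ell'-M\ell)}\leq\frac12C_2\mx{s}$ for some $C_2\geq1$. Let $\delta>0$ be small with respect to all these data.

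We have to perturb the test domains too. For each test vertex $q$ we allow an affine function $\chi_q(\bx)=\chi_{q,0}+\sum_{j\geq1}\chi_{q,j}\bx^{(j)}$, and give its edges the domains
\[
 \tilde D_e:=\{\bx\in[-16,16]^d:1\leq\sigma\chi_q(\bx)\leq3\}.
\]
Gate edges keep their domains. We call a perturbation $(\ell,s,b,\chi)$ \textbf{good} if
\begin{enumerate}
 \item[(G1)] $\mx{\ell-\delta\ell^*}\leq(C_0+1)\delta$,
 \item[(G2)] $\mx{Z(\ell-\delta\ell^*)}+C_2\mx{s}\leq\delta^2$,
 \item[(G3)] $\mx{b}\leq\delta^{2/3}$,
 \item[(G4)] whenever $q$ tests the coordinate $i$, we have $\vert\chi_{q,i}-1\vert\leq1/100$, $\vert\chi_{q,0}\vert\leq1/100$, and $\vert\chi_{q,j}\vert\leq\delta^{1/2}$ for $j\notin\{0,i\}$.
\end{enumerate}
Then $\mu\leq\delta^{2/3}$. The tuples with $\mx{(\ell-\delta\ell^*,s,b)}<\delta^3$ form a non-empty open set $\mathcal O_\alpha$. With the original domains, all of them are good.

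Let a good perturbation be given. Choose $a\in\cA$ by \eqref{eq:center}, for the coefficients $\chi_{v_i,i}$ and $\chi_{v_i,0}$. Apply Lemma~\ref{lem:tune} to $a$ and $\ell/\delta$, and take any of the $2^K$ self-simulations. Define $\tilde g'_e$ by \eqref{eq:renorm}, and write
\[
 \tilde h_t:=\tilde g_{e_{t-1}}\circ\cdots\circ\tilde g_{e_1}\circ\tilde S_q=h_t+O(\delta^{2/3}).
\]
For a vertex $q$ that tests the coordinate $i$, put $\chi'_q:=\chi_{v_i}\circ\tilde h_t$, where $t$ is the tight step. By (S4), this does not depend on the outgoing edge. Let $\tilde D'_e$ be the resulting domains.

\emph{Step 1: the perturbation $(\ell',s',b',\chi')$ is good.} Lemmas~\ref{lem:renorm} and~\ref{lem:tune} give
\[
 \mx{\ell'-\delta\ell^*}\leq C_0\delta+O(\delta^2),\qquad\mx{s'}\leq\tfrac12\mx{s},\qquad\mx{b'}=O(\delta).
\]
This proves (G1) and (G3). Since $ZM=Z$, we also have $\mx{Z(\ell'-\ell)}\leq\frac12C_2\mx{s}$, so the left-hand side of (G2) does not increase.

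At the tight step, $h_t^{(i)}=a^{(i)}$. For $j\neq i$, the map $h_t^{(j)}$ sends $[-16,16]$ into $[-8,8]$ by (S2), so its slope has modulus at most $1/2$. Hence $\vert\chi'_{q,j}\vert\leq\frac12\delta^{1/2}+O(\delta^{2/3})$ for $j\notin\{0,i\}$. By \eqref{eq:center}, both $\vert\chi'_{q,i}-1\vert$ and $\vert\chi'_{q,0}\vert$ are at most $1/200+O(\delta^{1/2})$. This proves (G4).

\emph{Step 2: for $\bx\in\tilde D'_e$, the point $\tilde S_q(\bx)$ follows $w_e$ in the given perturbation.} We have to show $\tilde h_t(\bx)\in\tilde D_{e_t}$ for all $t$. By (G4) for $\chi'$, the set $\tilde D'_e$ lies in the box obtained by dilating $D_e$ about its center by the factor $1.05$. So (S2) gives $\tilde h_t(\bx)\in[-9,9]^d$.

At a loose step with coordinate $i$ and sign $\sigma$, the same dilation gives $\sigma h_t(\bx)^{(i)}\in[1.4,2.6]$, with $a^{-1}\circ h_t$ in place of $h_t$ at the vertex $v_i$. By (G4), or by \eqref{eq:center} at $v_i$, the test function $\chi$ of that step satisfies $\sigma\chi(\tilde h_t(\bx))\in[1.3,2.7]$. At the tight step, the required inequality is the definition of $\tilde D'_e$.

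\emph{Step 3: counting.} We show by induction on $l\geq0$ that every good perturbation has a vertex with at least $2^{Kl}$ sinks of length at most $P^l$. For $l=0$, the perturbed loop $\bx\mapsto\bx/2$ has a sink near the origin.

For the induction step, Step 1 provides $2^K$ good perturbations. Each has $2^{Kl}$ sinks of length at most $P^l$ at some vertex $q$. By Step 2 and \eqref{eq:renorm}, the map $\tilde S_q$ takes them injectively to periodic points of the given perturbation at the home vertex. Their paths have length at most $P^{l+1}$. The composed maps are conjugate, so these points are sinks.

The dilation argument of Step 2 also applies to the simulation of $\cU$ by $\cV$. It shows that these sinks lie within $O(\delta^{2/3})$ of the compact set that Proposition~\ref{prop:universal} attaches to the chosen simulation. These sets are disjoint, so different simulations give different sinks. This completes the induction, and $2^{Kl}\geq P^{(\alpha+2)l}$.
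\end{proof}

\begin{proof}(Theorem~\ref{th:main})
Fix a tuple $(\tilde g_e)\in\mathcal O_\alpha$.

\emph{Networks of the form \eqref{net1}.} Number the vertices of $\cU$ by integers $q$. Let $\iota_q$ permute the coordinates so that the one tested at $q$, if any, comes first, and then add $40q$ to the first coordinate. The boxes $Q_e:=\iota_q(D_e)$, for $e:q\to q'$, have disjoint projections to the first axis. We want $f$ to equal $\psi_e:=\iota_{q'}\circ\tilde g_e\circ\iota_q^{-1}$ on $Q_e$.

Number the boxes from left to right, and let $\bx^{(1)}=t_e$ strictly separate $Q_e$ from $Q_{e+1}$. For large $H$, the map
\[
 \psi_1(\bx)+\sum_{e<\vert E\vert}\Big[\relu\big(H(\bx^{(1)}-t_e)\one+\psi_{e+1}(\bx)-\psi_e(\bx)\big)-\relu\big(H(\bx^{(1)}-t_e)\one\big)\Big]
\]
has this property, and no argument of a ReLU vanishes on a box.

Near a breakpoint $x_0$ we have $\phi(x_0+x)=\phi(x_0)+c_1x+c_2\relu(x)$ with $c_2\neq0$. After scaling down its argument, each ReLU can therefore be replaced on the boxes by one $\phi$-neuron and an affine term. All affine terms together are produced by $d$ neurons that work in a linear piece of $\phi$ with non-zero slope. So $n_0:=2d\vert E\vert$ neurons suffice. Further neurons get zero weights and a bias that is not a breakpoint.

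On each box, the input of each neuron stays in the interior of one linear piece of $\phi$. By compactness, all networks with nearby parameters are affine on a neighborhood of each box, with coefficients that depend continuously on the parameters. They thus realize tuples in $\mathcal O_\alpha$ in the same way.

If $\bx$ is a sink of length $p$ at $q$, then $f^{\circ p}$ fixes $\iota_q(\bx)$ and is affine near it, with spectral radius less than $1$. A further iterate has spectral norm less than $1$, so the point lies on a stable cycle. Each cycle contains at most $P^l$ of the sinks in Theorem~\ref{th:flow}. For $P^l\leq p<P^{l+1}$ and $l\geq\alpha$ we obtain
\[
 \cyc_f(p)\geq P^{(\alpha+1)l}\geq p^\alpha.
\]

\emph{Networks of the form \eqref{net2}.} Take $d=2$. We use a block $\by_q$ of $d$ neurons for each vertex, and one neuron $y_e$ for each edge. For an edge $e$ leaving $q$ and $\bx\in D_e$, let $\iota_e(\bx)$ be the state with $\by_q=\bx/32$, $y_e=1$, and all other neurons equal to $-1$. Define the following affine functions of the state:
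\begin{gather*}
 \pi_e:=\frac{1+y_e}2,\qquad\bx_q:=32\Big(\by_q+\Big(1-\sum_{e\text{ leaves }q}\pi_e\Big)\one\Big),\\
 \pi'_{q'}:=\sum_{e\text{ enters }q'}\pi_e,\qquad\bx'_{q'}:=\sum_{e:q\to q'}\big(\Jac_{\tilde g_e}\bx_q+\pi_e\,\tilde g_e(0)\big).
\end{gather*}
Consider the state $\iota_e(\bx)$ with $e:q\to q'$. There $\bx_q=\bx$ and $\pi'_{q'}=1$, while the corresponding functions of all other vertices vanish. Since there are no parallel edges, $\bx'_{q'}=\tilde g_e(\bx)$.

Give the block $\by_{q'}$ the input $\bx'_{q'}/32-H(1-\pi'_{q'})\one$. For an edge $e'$ leaving $q'$, give $y_{e'}$ the input $2-H(1-\pi'_{q'})$ if it is a gate edge, and $2\sigma(\bx'_{q'})^{(i)}-H(1-\pi'_{q'})$ if it is a test edge with coordinate $i$ and sign $\sigma$. Further neurons get the input $-2$. For large $H$,
\begin{equation}\label{eq:rnn}
 f(\iota_e(\bx))=\iota_{e'}(\tilde g_e(\bx))\qquad\text{whenever }\bx\in D_e,\ e'\text{ leaves }q',\ \tilde g_e(\bx)\in D_{e'},
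\end{equation}
and all inputs have distance at least $1/2$ from $\pm1$.

For nearby parameters, redefine $\tilde g_e(\bx)$ as $32$ times the input of $\by_{q'}$ at $\iota_e(\bx)$. This tuple still lies in $\mathcal O_\alpha$. Equation \eqref{eq:rnn} remains valid, because all other neurons remain saturated. The Jacobian matrix at $\iota_e(\bx)$ has its range in the block $\by_{q'}$, and it acts on the block $\by_q$ by $\Jac_{\tilde g_e}$. Along a sink, the product of these matrices therefore has the same non-zero eigenvalues as in the flowchart. We conclude as before.
\end{proof}

\begin{proof}(Proposition~\ref{prop:exp})
Apply Proposition~\ref{prop:universal}, with $a=\id$ and $\Theta=0$, to the flowchart that consists of a single loop with gate $\bx\mapsto\bx/2$. For every $K$, the points $S_q(0)$ are $2^K$ distinct sinks of length $O(K)$ of the unperturbed flowchart $\cU$. Realize its gates by a network \eqref{net1} as in the preceding proof. This network has $\Omega(2^K/K)$ stable cycles of period $O(K)$ for every $K$.
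\end{proof}

\begin{thebibliography}{99}
\bibitem{Beise} H.-P. Beise. Hyperplane arrangements and fixed points in iterated PWL neural networks. arXiv:2405.09878, 2024.
\bibitem{Berger} P. Berger. Generic family with robustly infinitely many sinks. \emph{Invent. Math.} 205:121--172, 2016.
\bibitem{BB} P. Berger and S. Biebler. $C^\infty$-Kolmogorov typicality of maps exhibiting infinitely many sinks. arXiv:2612.43810, 2026.
\bibitem{BD} C. Bonatti and L. J. D\'iaz. Persistent nonhyperbolic transitive diffeomorphisms. \emph{Ann. of Math.} 143:357--396, 1996.
\bibitem{BG} A. Bouland and T. Giurgic\u{a}-Tiron. Efficient universal quantum compilation: an inverse-free Solovay--Kitaev algorithm. arXiv:2112.02040, 2021.
\bibitem{DRS} B. Durand, A. Romashchenko and A. Shen. Fixed-point tile sets and their applications. \emph{J. Comput. System Sci.} 78:731--764, 2012.
\bibitem{Gacs} P. G\'acs. Reliable cellular automata with self-organization. \emph{J. Stat. Phys.} 103:45--267, 2001.
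\bibitem{KLV} K. Khodjasteh, D. A. Lidar and L. Viola. Arbitrarily accurate dynamical control in open quantum systems. \emph{Phys. Rev. Lett.} 104:090501, 2010.
\bibitem{KCG} P. Koiran, M. Cosnard and M. Garzon. Computability with low-dimensional dynamical systems. \emph{Theoret. Comput. Sci.} 132:113--128, 1994.
\bibitem{MT} D. Mints and D. Turaev. High order tangencies, paratangencies, and universal dynamics. arXiv:2611.29561, 2026.
\bibitem{Moore} C. Moore. Unpredictability and undecidability in dynamical systems. \emph{Phys. Rev. Lett.} 64:2354--2357, 1990.
\bibitem{Newhouse} S. E. Newhouse. Diffeomorphisms with infinitely many sinks. \emph{Topology} 13:9--18, 1974.
\bibitem{Palis} J. Palis. A global view of dynamics and a conjecture on the denseness of finitude of attractors. \emph{Ast\'erisque} 261:335--347, 2000.
\bibitem{RBU} A. Radhakrishnan, M. Belkin and C. Uhler. Overparameterized neural networks implement associative memory. \emph{Proc. Natl. Acad. Sci. USA} 117:27162--27170, 2020.
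\bibitem{SS} H. T. Siegelmann and E. D. Sontag. On the computational power of neural nets. \emph{J. Comput. System Sci.} 50:132--150, 1995.
\bibitem{Sim1} D. J. W. Simpson. Sequences of periodic solutions and infinitely many coexisting attractors in the border-collision normal form. arXiv:1312.2651, 2013.
\bibitem{Sim2} D. J. W. Simpson. Scaling laws for large numbers of coexisting attracting periodic solutions in the border-collision normal form. arXiv:1403.4678, 2014.
\bibitem{ST} D. J. W. Simpson and C. P. Tuffley. Subsumed homoclinic connections and infinitely many coexisting attractors in piecewise-linear maps. arXiv:1611.00067, 2016.
\bibitem{Singer} D. Singer. Stable orbits and bifurcation of maps of the interval. \emph{SIAM J. Appl. Math.} 35:260--267, 1978.
\end{thebibliography}

\end{document}
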